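# A Short Proof of the Capacity Bounds for the Zero-Dispersion Regular Perturbative Fiber Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keykhosravi, Durisi, and Agrell bounded the per-sample capacity of the zero-dispersion, first-order regular perturbative fiber model under an average-power constraint, and deduced that its pre-log is 3. They gave one lower bound, a tight upper bound defined by a three-variable min–max problem, and a looser explicit upper bound. We obtain all three from a single two-sided estimate, valid for all positive values of the input power, the noise power, and the nonlinearity parameter. The converse rests on one application of the parallelogram law. It also solves the min–max problem exactly and strictly improves the explicit upper bound. For completeness, we include short derivations of the same authors' results on the logarithmic perturbative and the memoryless nonlinear Schrödinger channels.

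**Index Terms.** Channel capacity, maximum entropy, optical fiber, regular perturbation.

## I. Introduction

Long-distance data transmission relies on optical fiber, where Kerr nonlinearity, dispersion, and amplifier noise interact as described by the stochastic nonlinear Schrödinger (NLS) equation [2]. For a discretized version of this equation, capacity is at most that of an additive white Gaussian noise (AWGN) channel with the same signal-to-noise ratio [3]. Sharper statements are possible if dispersion is removed and the output is sampled. In [4], the resulting *memoryless NLS channel* (MNC) is shown to have pre-log $1/2$, the pre-log being the limit of $\mathcal C/\log P$ as the power $P$ grows.

In [1], Keykhosravi, Durisi, and Agrell compare the MNC with two approximations of it, the *regular perturbative channel* (RPC) and the *logarithmic perturbative channel* (LPC). Their main result [1, Ths. 1–3] is a set of tight bounds on the capacity of the RPC, which imply that its pre-log is 3. This finding has since been used to delimit the validity of multiuser perturbative models [5, Remark 2]. We know of no proof of these bounds other than the original one.

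That proof has three parts. The lower bound applies the entropy power inequality (EPI) to an input whose entropy is computed through polar coordinates and a transformation of densities. The first upper bound introduces a Lagrange multiplier and leaves a min–max problem to be solved numerically. The second upper bound needs two tangent-line estimates, a separate treatment of a signal–noise cross term, and an auxiliary maximization.

Our contributions are the following. First, we replace both converse arguments by one. Pairing the noise value $n$ with $-n$ cancels the cross term, and no multiplier is needed. Second, we show that the resulting bound equals the min–max bound of [1], so the simplification loses nothing. Third, we express all three bounds through one function $G$, from which their optimizers and the high-power expansion of capacity can be read off.

The tools are classical. Applying the EPI to a maximum-entropy input goes back to Shannon [6]; see [7] for optical intensity channels and [8] for general cost constraints. Our input distribution and auxiliary output density are those of [1], which also uses the concavity of the function $q$ below. For the lower bound, therefore, we shorten the calculation but keep the method. The pointwise inequality in our converse is Lamperti's extension of an inequality of Clarkson [9], and we reprove it in one line. What we add is its application to this channel. No result of [1] is assumed.

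Section II defines the channels and Section III states the results. Section IV gives a numerical comparison and Section V concludes. The proofs are collected in the appendices.

*Notation:* Boldface letters are random variables, and $\log$ has base two. The symbols $I$, $h$, and $D$ stand for mutual information, differential entropy, and relative entropy. Densities on $\mathbb C$ are taken with respect to area. The circularly symmetric Gaussian law of variance $\sigma^2$ is $\mathcal{CN}(0,\sigma^2)$.

## II. Channel Models

Fix a noise power $P_N>0$ and a nonlinearity parameter $\eta>0$, which is the Kerr coefficient times the fiber length. Let $\mathbf n\sim\mathcal{CN}(0,P_N)$ be independent of the complex input $\mathbf x$. The physical derivation of the models can be found in [1, Sec. II].

*Regular perturbative channel (RPC):* The output is
$$\mathbf y=\mathbf w+\mathbf n,\qquad \mathbf w=\mathbf x+j\eta|\mathbf x|^2\mathbf x. \tag{1}$$
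Let $g(s)=s+\eta^2s^3$ for $s\ge0$, and set
$$q=g^{-1},\qquad c(w)=q(|w|^2).$$
Since $|\mathbf w|^2=g(|\mathbf x|^2)$, we have $c(\mathbf w)=|\mathbf x|^2$. The map $x\mapsto w$ is a bijection of $\mathbb C$, with inverse $x=w/(1+j\eta c(w))$. The RPC is thus an AWGN channel whose input $\mathbf w$ may have any distribution and is charged the cost $c(\mathbf w)$.

*Logarithmic perturbative channel (LPC):* The output is
$$\mathbf y=\mathbf x e^{j\eta|\mathbf x|^2}+\mathbf n .$$

*Memoryless NLS channel (MNC):* Write $\mathbf x=\mathbf r_0e^{j\boldsymbol\theta_0}$ and $\mathbf y=\mathbf re^{j\boldsymbol\theta}$. We need only three features of the conditional density that defines this model in [1, Sec. II]:

- It depends on the phases only through $\theta-\theta_0$.
- Given $\mathbf r_0=r_0$, the amplitude $\mathbf r$ has the Rician law of $|r_0+\mathbf n|$.
- Given $\mathbf r_0=0$, the phase $\boldsymbol\theta$ is uniform and independent of $\mathbf r$.

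For each model and each $P>0$, the capacity is
$$\mathcal C=\sup\{I(\mathbf x;\mathbf y):\ \mathrm E[|\mathbf x|^2]\le P\}.$$

## III. Analytical Results

Theorem 1 is the two-sided estimate for the RPC. Theorem 2 shows that it contains [1, Ths. 1–3]. Theorems 3 and 4 are the remaining results of [1].

### A. Capacity Analysis of the RPC

For $\mu>0$, consider the density
$$p_\mu(w)=\frac{e^{-\mu c(w)}}{\pi Z(\mu)},\qquad w\in\mathbb C. \tag{2}$$
The substitution $|w|^2=g(s)$ gives its normalizing constant and its mean cost:
$$Z(\mu)=\int_0^\infty e^{-\mu s}(1+3\eta^2s^2)\,ds=\frac{\mu^2+6\eta^2}{\mu^3}, \tag{3}$$
$$M(\mu)=-\frac{Z'(\mu)}{Z(\mu)}=\frac1\mu\left(1+\frac{12\eta^2}{\mu^2+6\eta^2}\right). \tag{4}$$
Both factors in (4) decrease, so $M$ decreases strictly from $\infty$ to $0$. Let $\mu_P$ be the solution of $M(\mu)=P$, that is, of
$$P\mu^3-\mu^2+6P\eta^2\mu-18\eta^2=0. \tag{5}$$
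It is the only real root, because the cubic is negative for $\mu\le0$. Define
$$G(P)=\min_{\mu>0}Z(\mu)e^{\mu P-1}. \tag{6}$$
The logarithmic derivative of the objective is $P-M(\mu)$, so the minimum is attained at $\mu_P$. Since the objective increases strictly with $P$, so does $G$.

**Theorem 1.** Let $\eta,P_N,P>0$, and let $b=\mathrm E[c(\mathbf n)]$. Then $b<P_N$ and
$$\log\left(1+\frac{G(P)}{P_N}\right)\le\mathcal C_{\rm RPC}\le\log\frac{G(P+b)}{P_N}. \tag{7}$$

*Proof:* See Appendix I.

In the notation (3)–(4), the lower bound and the two upper bounds of [1, Ths. 1–3] are
$$\mathrm L_{\rm RPC}(P)=\max_{\lambda>0:\,M(\lambda)\le P}\log\left(1+\frac{Z(\lambda)}{P_N}e^{12\eta^2/(\lambda^2+6\eta^2)}\right), \tag{8}$$
$$\mathrm U_{\rm RPC}(P)=\min_{\mu,\lambda>0}\left\{\log\frac{Z(\mu)}{eP_N}+\lambda+\sup_{s>0}\left[\mu\,m(s)\log e-\lambda\frac{s+P_N}{P+P_N}\right]\right\}, \tag{9}$$
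$$\tilde{\mathrm U}_{\rm RPC}(P)=\min_{\mu>0}\left\{\log\frac{Z(\mu)}{eP_N}+\mu(P+B)\log e\right\}, \tag{10}$$
where
$$m(s)=\mathrm E\big[c(\mathbf y)\,\big|\,|\mathbf x|^2=s\big],\qquad B=P_N+\frac{\sqrt{\pi P_N}}{12^{3/8}\sqrt{(\sqrt3-1)\eta}}.$$
The supremum in (9) is written as a maximum in [1].

**Theorem 2.** For all $\eta,P_N,P>0$,
$$\mathrm L_{\rm RPC}(P)=\log\left(1+\frac{G(P)}{P_N}\right)$$
and
$$\mathrm U_{\rm RPC}(P)=\log\frac{G(P+b)}{P_N}<\log\frac{G(P+B)}{P_N}=\tilde{\mathrm U}_{\rm RPC}(P).$$
The optimizer in (8) is the unique real root of (5). The optimizer in (10) is the unique real root of (5) with $P+B$ in place of $P$.

*Proof:* See Appendix II.

*Pre-log analysis:* By (4), $\mu_P<3/P$. Hence $\mu_P\to0$ as $P\to\infty$, and (4) then gives $\mu_PP\to3$. It follows from (3) and (6) that $G(P)\sim6\eta^2e^2(P/3)^3$. Both sides of (7) therefore have the same expansion, and for fixed $\eta$ and $P_N$,
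$$\mathcal C_{\rm RPC}=3\log P+\log\frac{2e^2\eta^2}{9P_N}+o(1). \tag{11}$$
In particular, the pre-log is 3. In [1], the constant in (11) is stated only as a lower bound, although taking $\mu=3/P$ in (10) would also show it to be exact.

Using $\mu_P$ as a trial value for $G(P+b)$ gives $G(P+b)\le G(P)e^{\mu_Pb}$. So at every power, the two sides of (7) differ by at most $3(P_N/P)\log e$.

### B. Capacity Analysis of the LPC

**Theorem 3** ([1, Th. 4]). $\mathcal C_{\rm LPC}=\log(1+P/P_N)$.

*Proof:* The map $x\mapsto xe^{j\eta|x|^2}$ is a bijection of $\mathbb C$ that preserves modulus. Relabeling the input through it yields the AWGN channel with the same power constraint. ∎

### C. Capacity Analysis of the MNC

**Theorem 4** ([1, Th. 5]). For all $\lambda,\alpha>0$,
$$\mathcal C_{\rm MNC}\le\alpha\log\frac{P+P_N}{\alpha}+\log(\pi\Gamma(\alpha))+\lambda+\sup_{r_0>0}k(r_0), \tag{12}$$
where
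$$\begin{aligned}k(r_0)={}&(\alpha\log e-\lambda)\frac{r_0^2+P_N}{P+P_N}+(1-2\alpha)\mathrm E[\log\mathbf r\mid\mathbf r_0=r_0]\\&-h(\mathbf r\mid\mathbf r_0=r_0)-h(\boldsymbol\theta\mid\mathbf r,\mathbf r_0=r_0,\boldsymbol\theta_0=0).\end{aligned}$$

*Proof:* See Appendix III. This is the duality argument of [1], [10] in condensed form, and we claim no new idea for it.

## IV. Numerical Examples

For the link in [1, Table I], $\eta=6350\ \mathrm W^{-1}$ and $P_N=-21.3$ dBm, so $B\approx4.76P_N$. Since $q(v)=v-\eta^2q(v)^3\ge v-\eta^2v^3$ and $\mathrm E[|\mathbf n|^6]=6P_N^3$, we have $0.986P_N<b<P_N$.

Little is therefore lost by replacing $b$ with $P_N$ in (7). The resulting upper bound requires only the solution of a cubic. Table I compares it with the explicit bounds of [1].

**Table I.** Bounds on $\mathcal C_{\rm RPC}$ in bits per sample, rounded.

| $P/P_N$ | $\mathrm L_{\rm RPC}$ | $\log(G(P+P_N)/P_N)$ | $\tilde{\mathrm U}_{\rm RPC}$ |
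|---|---|---|---|
| 0 dB | 1.01 | 1.07 | 2.91 |
| 10 dB | 4.19 | 4.34 | 5.11 |
| 20 dB | 11.92 | 11.96 | 12.11 |

## V. Discussion and Conclusion

The textbook converse for the AWGN channel notes that noise adds $P_N$ to the power and then maximizes the output entropy. The same two steps suffice for the RPC, because noise adds at most its own mean cost $b$ to the cost of the signal. The constant $b$ cannot be reduced in this statement, since equality holds at zero input.

The key step requires only that the cost be an increasing concave function of $|w|^2$ that vanishes at zero, and that the noise be symmetric. As in [1], the results concern sampled zero-dispersion models and do not determine the capacity of a dispersive fiber.

## Appendix I: Proof of Theorem 1

We use two textbook facts, both of which are also used in [1].

- *Gibbs' inequality* [11, Th. 8.6.1]: If $\mathbf y$ has a density and $p$ is a density with $\mathrm E[|\log p(\mathbf y)|]<\infty$, then $h(\mathbf y)\le-\mathrm E[\log p(\mathbf y)]$.
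- *EPI* [11, Th. 17.7.3]: If $\mathbf w$ and $\mathbf n$ are independent complex random variables with finite variances and finite differential entropies, then $2^{h(\mathbf w+\mathbf n)}\ge2^{h(\mathbf w)}+2^{h(\mathbf n)}$.

For every input, the output of (1) has a density bounded by $1/(\pi P_N)$. Hence $h(\mathbf y)$ is well defined, and
$$I(\mathbf x;\mathbf y)=h(\mathbf y)-\log(\pi eP_N). \tag{13}$$

### A. Upper Bound

Since $q(v)<v$ for $v>0$, we have $b<P_N$. Since $g$ is convex and increasing with $g(0)=0$, its inverse $q$ is concave and increasing with $q(0)=0$. Thus
$$q(tv)\ge\min\{t,1\}\,q(v),\qquad t,v\ge0. \tag{14}$$
Adding (14) for $t$ and $1-t$, with $0\le t\le1$, shows that $q$ is subadditive.

The parallelogram law reads $|w+n|^2+|w-n|^2=2|w|^2+2|n|^2$. Using concavity and then subadditivity, we obtain for all $w,n\in\mathbb C$
$$\frac{c(w+n)+c(w-n)}2\le q\big(|w|^2+|n|^2\big)\le c(w)+c(n).$$
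Because $\mathbf n$ and $-\mathbf n$ have the same law, it follows that
$$\mathrm E[c(w+\mathbf n)]\le c(w)+b. \tag{15}$$
Every admissible input therefore satisfies $\mathrm E[c(\mathbf y)]\le P+b$. Gibbs' inequality with the density (2) at $\mu=\mu_{P+b}$ gives
$$h(\mathbf y)\le\log(\pi Z(\mu))+\mu(P+b)\log e=\log\big(\pi eG(P+b)\big).$$
Together with (13), this is the upper bound in (7).

### B. Lower Bound

Let $\mathbf w$ have the density (2) with $\mu=\mu_P$. This input is admissible, since $\mathrm E[|\mathbf x|^2]=\mathrm E[c(\mathbf w)]=M(\mu_P)=P$. The variance of $\mathbf w$ is finite because $c(w)$ grows like $|w|^{2/3}$. Directly from (2),
$$h(\mathbf w)=\log(\pi Z(\mu_P))+\mu_PP\log e=\log\big(\pi eG(P)\big).$$
The EPI gives $2^{h(\mathbf y)}\ge\pi e(G(P)+P_N)$, and (13) yields the lower bound in (7). ∎

The EPI supplies only the term "$1+$" in (7). For the pre-log and for (11), the elementary inequality $h(\mathbf w+\mathbf n)\ge h(\mathbf w)$ is enough.

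## Appendix II: Proof of Theorem 2

### A. The Bounds (8) and (10)

The minimum defining $G(M(\lambda))$ is attained at $\lambda$. Hence, by (4),
$$G(M(\lambda))=Z(\lambda)e^{\lambda M(\lambda)-1}=Z(\lambda)e^{12\eta^2/(\lambda^2+6\eta^2)}.$$
So the objective in (8) is $\log(1+G(M(\lambda))/P_N)$. Since $G$ is increasing, the maximum is attained when $M(\lambda)=P$, that is, at $\lambda=\mu_P$.

By (6), the right-hand side of (10) is $\log(G(P+B)/P_N)$, attained at $\mu_{P+B}$. The strict inequality in the theorem follows from $b<P_N<B$.

### B. The Bound (9)

Write $\lambda=\nu(P+P_N)\log e$ with $\nu>0$. The objective in (9) becomes
$$\log\frac{Z(\mu)}{eP_N}+S(\mu,\nu)\log e,\qquad S(\mu,\nu)=\sup_{s>0}\{\mu\,m(s)+\nu(P-s)\}.$$
By (6), it suffices to prove that $\min_{\nu>0}S(\mu,\nu)=\mu(P+b)$.

Put $a=\sqrt{g(s)}$, so that $c(a)=s$. By circular symmetry, $m(s)=\mathrm E[c(a+\mathbf n)]$. As $s\downarrow0$, we have $c(a+\mathbf n)\to c(\mathbf n)$. Moreover, (14) gives $c(a+\mathbf n)/s\ge\min\{|1+\mathbf n/a|^2,1\}$, and the right-hand side tends to $1$ as $s\to\infty$. Fatou's lemma now yields
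$$\liminf_{s\downarrow0}m(s)\ge b,\qquad\liminf_{s\to\infty}\frac{m(s)}s\ge1.$$

If $\nu<\mu$, letting $s\to\infty$ shows that $S(\mu,\nu)=\infty$. If $\nu\ge\mu$, letting $s\downarrow0$ shows that $S(\mu,\nu)\ge\mu b+\nu P\ge\mu(P+b)$. Finally, (15) says that $m(s)\le s+b$, so $S(\mu,\mu)\le\mu(P+b)$. ∎

## Appendix III: Proof of Theorem 4

Let $W_x$ be the output law for the input $x=r_0e^{j\theta_0}$. The duality bound [10, Th. 5.1] states that $I(\mathbf x;\mathbf y)\le\mathrm E[D(W_{\mathbf x}\|\rho)]$ for every output density $\rho$. Take
$$\rho(y)=\frac{|y|^{2\alpha-2}e^{-|y|^2/\beta}}{\pi\Gamma(\alpha)\beta^\alpha},\qquad\beta=\frac{P+P_N}\alpha.$$
The area element is $r\,dr\,d\theta$, and the channel law depends on the phases only through $\theta-\theta_0$. The entropy of $W_x$ is therefore
$$h(\mathbf r\mid\mathbf r_0=r_0)+h(\boldsymbol\theta\mid\mathbf r,\mathbf r_0=r_0,\boldsymbol\theta_0=0)+\mathrm E[\log\mathbf r\mid\mathbf r_0=r_0].$$
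Subtracting this from $-\mathrm E[\log\rho(\mathbf y)\mid\mathbf x=x]$ and using $\mathrm E[\mathbf r^2\mid\mathbf r_0=r_0]=r_0^2+P_N$, we get
$$D(W_x\|\rho)=\log\big(\pi\Gamma(\alpha)\beta^\alpha\big)+k(r_0)+\lambda\frac{r_0^2+P_N}{P+P_N}. \tag{16}$$

To cover inputs with an atom at zero, note that the phase entropy in $k$ takes its largest possible value, $\log2\pi$, at $r_0=0$. The other terms are continuous there, by dominated convergence for the Rician density. Thus $k(0)\le\liminf_{r_0\downarrow0}k(r_0)\le\sup_{r_0>0}k(r_0)$. Averaging (16) over any input with $\mathrm E[\mathbf r_0^2]\le P$ gives (12). ∎
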